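# How Many Controls Can a Set-Identified Linear Model Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the identified set of the partially linear (IV) model with an interval-valued outcome, when the first stage is linear in $k$ Gaussian controls and is not sparse. The residual distribution and the interval width may depend on the controls in an unknown, non-smooth way. I find the minimax rate in Hausdorff distance up to a constant factor. Root-$N$ estimation is possible if and only if $k=O((N\log N)^{3/5}(\log\log N)^{-2/5})$, whereas the Neyman-orthogonal estimator has bias of order $k/N$. The critical exponent falls from $3/5$ back to $1/2$ for polynomial-time estimators, under a lattice hardness assumption. When the controls are group indicators, no estimator improves on the exponent $1/2$.

## 1. Introduction and Motivation.

Wages and prices are often recorded in brackets, and the regressions that explain them often include many controls. If the outcome is observed exactly, controls are cheap. Least squares estimates a treatment coefficient at the root-$N$ rate even when their number $k$ is a fixed fraction of $N$ (Cattaneo, Jansson and Newey, 2018).

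If one only knows that $Y_L\le Y\le Y_U$, the coefficient is replaced by a set. Its boundary is reached by assigning $Y_U$ or $Y_L$ to each observation according to the sign of a first-stage residual. Estimated residuals sometimes have the wrong sign. Semenova (2023) shows that the resulting bias is quadratic in the first-stage error, and obtains root-$N$ inference when that error is $o(N^{-1/4})$. For a least squares first stage, this means $k=o(\sqrt N)$.

This paper asks whether the cost of sign mistakes belongs to the estimator or to the problem. I keep the linear first stage and the Gaussian controls of that paper's simulation design. I drop sparsity, as well as independence and symmetry of the residual. The minimax rate turns out to be $N^{-1/2}+\rho_N$, where

$$
\rho_N:=\min\left\{\frac{k}{N\log N},\ \Big(\frac kN\Big)^{5/4}\frac{(\log\log N)^{1/2}}{(\log N)^{3/4}}\right\}. \tag{1.1}
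$$

Up to logarithms, a first-stage error of $N^{-1/5}$ is therefore necessary and sufficient for root-$N$ estimation.

The main difficulty is that the bias involves the conditional density of the residual and the conditional mean of the width. These are functions of about $k$ variables, and I impose no smoothness on them. I show that they affect the bias through only about $\sqrt k$ directions, and that suitable directions can be found from the data.

Two further results delimit the improvement. Under a standard hardness assumption, no polynomial-time estimator beats the rate $k/N$ by a power of $N$. With group indicators in place of Gaussian controls, no estimator at all does so.

**Literature review. Set identification.** The support function approach is due to Beresteanu and Molinari (2008) and Bontemps, Magnac and Maurin (2012). Chandrasekhar et al. (2012) allow for series first stages. Semenova (2023) and Korobka and Semenova (2026) allow for machine learning ones, building on Chernozhukov et al. (2018). To my knowledge, this literature has no lower bound in terms of the number of controls, and no root-$N$ estimator for a dense first stage with $k\gg\sqrt N$.

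**Bias correction.** Cattaneo, Jansson and Ma (2019) use the jackknife to reach $k=O(\sqrt N)$ for twice differentiable moments, and leave non-differentiable ones open. Higher-order corrections go further by using more derivatives (Koltchinskii and Zhilova, 2021; Chernozhukov and Shi, 2026). In Gaussian shift models, the worst-case rate for functionals of smoothness $s$ is $N^{-1/2}+(k/N)^{s/2}$. The population moment studied here has only $s=2$, yet (1.1) corresponds to $s=5/2$.

The distortion of residuals by many regressors was studied by Mammen (1996). El Karoui and Purdom (2018) propose deconvolution when the errors are independent of the regressors. Logarithmic gains for non-smooth functionals appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

I borrow the deconvolution kernel of Stefanski and Carroll (1990) and the use of several independent first stages from Newey and Robins (2018). Lemma A.2 adapts the energy increment argument of Frieze and Kannan (1999); De, Mossel and Neeman (2021) use a related dimension reduction in Gaussian space. The hardness assumption is from Bruna et al. (2021), and Song, Zadik and Bruna (2021) also combine it with cosine labels.

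**Structure of the paper.** Section 2 defines the estimator. Section 3 gives the results for Gaussian controls, and Section 4 treats group indicators. Proofs are in Section 5, with technical lemmas in Appendix A.

## 2. Set-Up.

### 2.1 General Framework

The data are $N$ independent copies of $W=(X,Z,D,Y_L,Y_U)$. The controls are $X\in\mathbb R^k$. The instrument $Z$ and the treatment $D$ lie in $\mathbb R^d$, with $d$ fixed. The partially linear model is the case $Z=D$. Let

$$
V=Z-\mathbb E[Z\mid X],\qquad \Sigma=\mathbb E VD',\qquad \Delta=Y_U-Y_L .
$$

The identified set of Semenova (2023) is $\mathcal B=\{\Sigma^{-1}\mathbb EVY: Y_L\le Y\le Y_U\}$. Write $Y(p)=Y_L+\Delta1\{p'V>0\}$ for the best-case outcome, and $v_+=\max(v,0)$. The support function of $\mathcal B$ at $q\in\mathcal S^{d-1}$ is

$$
\sigma(q)=\psi(p(q)),\qquad p(q)=(\Sigma^{-1})'q,\qquad \psi(p)=\mathbb E[p'VY_L+\Delta(p'V)_+].
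$$

The loss is $\sup_q|\widehat\sigma(q)-\sigma(q)|$, which is the Hausdorff distance when $\widehat\sigma$ is a support function. Replacing any estimate by a nearest support function at most doubles this loss.

### 2.2 Single treatment

This subsection is informal and ignores logarithms. Let $d=1$, and let $\tau=\sqrt{k/N}$ be the size of the first-stage error. Split $v_+$ into a function $\ell_0$ that is smooth at scale $\tau$ and a bump $\kappa_0$ of height and width $\tau$. Deconvolution handles $\ell_0$.

Given a pilot residual $\widehat V_0=V+X'\delta_0$, the bump contributes $H(\delta_0)$, where

$$
H(a)=\mathbb E\,\Delta\kappa_0(\widehat V_0-X'a).
$$

This is of order $\tau^2$. Only a fraction $\tau$ of the observations fall under the bump, so the integrand has standard deviation $\tau^{3/2}$. The whole function $H$ can therefore be learned with uniform error $\tau^{3/2}\sqrt{k/N}=\tau^{5/2}$.

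It remains to evaluate $H$ at a point known only to within $\tau$. Lemma A.2 shows that $H(a)$ is nearly determined by $\|a\|$ and about $\sqrt k$ linear combinations of $a$. These features of $\delta_0$ can be estimated far more accurately than $\delta_0$ itself.

### 2.3 The Estimator

For a large constant $L$, set

$$
\tau=\Big(\frac{k\vee\sqrt N}{N}\Big)^{1/2},\quad \Lambda=\frac{(\log N/40)^{1/2}}{L\tau},\quad J=\lceil\tau\sqrt N\rceil,\quad \lambda=\log\log N .
$$

Fix an even $C^\infty$ function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For $t\ge0$, define

$$
K_t(v)=\frac1{2\pi}\int e^{i\omega v+t\omega^2/2}\chi(\omega/\Lambda)\,d\omega,\qquad \ell_t(v)=\int(v-s)_+K_t(s)\,ds,\qquad \kappa_t(v)=v_+-\ell_t(v).
$$

Let $\mathcal A=\{a\in\mathbb R^k:\|a\|\le L\tau\}$. For a subspace $S$ with orthogonal projection $\Pi_S$, and a function $H$ on $\mathcal A$, define

$$
T_S(a)=(\Pi_Sa,\|\Pi_S^\perp a\|),\qquad \operatorname{osc}(H,S)=\sup\{|H(a)-H(b)|:a,b\in\mathcal A,\ T_S(a)=T_S(b)\}.
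$$

Let $\mathcal U$ be a $1/N$-net of $\mathcal S^{d-1}$ with $O(N^d)$ points.

**Definition 2.1 (First Stage).** Split the sample into five equal folds, and let $\mathbb E_j$ be the average over fold $j=0,\dots,4$. Replace $X$ by $(\mathbb E_0XX')^{-1/2}X$ throughout. For $j=0,1,2$, let $\widehat A_j$ be the least squares coefficient of $Z$ on $X$ in fold $j$, and let $\widehat V_j=Z-\widehat A_j'X$.

**Definition 2.2 (Support Function Estimator).** For each $u\in\mathcal U$, compute the following.

1. The noise level $\widehat t=\mathbb E_3[u'(\widehat V_1-\widehat V_0)\,u'(\widehat V_1-\widehat V_2)]$, truncated to $[0,L^2\tau^2]$.
2. The function $\widehat H(a)=\mathbb E_4\Delta\kappa_0(u'\widehat V_0-X'a)$ on $\mathcal A$, and a minimizer $\widehat S$ of $\operatorname{osc}(\widehat H,S)$ over subspaces of dimension at most $J+1$.
3. With $a_j=(\widehat A_j-\widehat A_0)u$, a point $\widehat a\in\mathcal A$ for which $T_{\widehat S}(\widehat a)$ is closest to $\widehat T=\big(\Pi_{\widehat S}a_1,(a_1'\Pi_{\widehat S}^\perp a_2)_+^{1/2}\big)$.
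4. The estimate
$$
\widehat\psi(u)=\mathbb E_4\big[u'\widehat V_1Y_L+\Delta\ell_{\widehat t}(u'\widehat V_1)\big]+\widehat H(\widehat a)\,1\{\tau^2\Lambda\lambda\le1\}.
$$

Let $\widehat\Sigma=\mathbb E_4\widehat V_1D'$. Average $\widehat\psi$ and $\widehat\Sigma$ over the five cyclic shifts of the folds. Extend $\widehat\psi$ to the sphere by its value at a nearest point of $\mathcal U$, and to $\mathbb R^d$ by positive homogeneity. Report $\widehat\sigma(q)=\widehat\psi((\widehat\Sigma^{-1})'q)$.

Both minimizations involve continuous functions on compact sets, so measurable minimizers exist. Step 2 is an exhaustive search, which makes $\widehat\sigma$ a theoretical benchmark. Let $\widehat\sigma_0$ be the estimator that omits Steps 2–3 and the term $\widehat H(\widehat a)$. It runs in polynomial time.

## 3. Theoretical Results.

**Notation.** The full-sample average is $\mathbb E_N$, and $\|\cdot\|$ is the Euclidean or operator norm. The variable $\zeta$ is standard normal, with density $\varphi$, and $e_1$ is the first coordinate vector. The constants $c,C$, and those implied by $\lesssim$, depend only on $d$, $\chi$, $L$ and the constant $M$ below. All $O_P$ and $o_P$ statements are uniform over the model.

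### 3.1 Assumptions

Fix a constant $M$, sufficiently large in terms of $d$.

**Assumption 3.1 (Regularity Conditions).**

1. $\mathbb E[Z\mid X]=A_0'X$ for some $A_0\in\mathbb R^{k\times d}$.
2. For each $u\in\mathcal S^{d-1}$, the variable $u'V$ has a conditional density given $X$ bounded by $M$, and $\mathbb E[e^{su'V}\mid X]\le e^{Ms^2}$ for all $s$.
3. $0\le\Delta\le M$, $\ \mathbb EY_L^4+\mathbb E\|D\|^4\le M$, and $\|\Sigma^{-1}\|\le M$.

Parts 2 and 3 parallel the regularity conditions of Semenova (2023). No structure is imposed on $\mathbb E[Y(p)\mid X]$, and the width may depend on both $V$ and $X$.

**Assumption 3.2 (Gaussian Controls).** The first coordinate of $X$ equals one. The others are jointly Gaussian, with unknown mean and unknown nonsingular covariance.

Let $\mathbf P_k$ be the set of laws obeying Assumptions 3.1–3.2. Throughout, $2\le k\le c_0N$ for a small absolute constant $c_0$. The last assumption is used only in Theorem 3.

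**Assumption 3.3 (Continuous Learning with Errors).** Consider independent pairs $(x_i,\vartheta_i)$ with $x_i\sim N(0,I_n)$. Under the null, $\vartheta_i$ is uniform on $[0,2\pi)$ and independent of $x_i$. Under the alternative, $\vartheta_i=w'x_i+\zeta_i \bmod 2\pi$, where the $\zeta_i$ are independent standard normal and $w$ is drawn once, uniformly from the sphere of radius $6\sqrt n$. No randomized test running in time polynomial in $n$ has both error probabilities tending to zero.

Bruna et al. (2021) show that such a test would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within a factor $\widetilde O(n)$. In their notation, $\beta=(2\pi)^{-1/2}$ and $\gamma=6\sqrt{n/2\pi}\ge2\sqrt n$. I count operations on real numbers at unit cost.

### 3.2 Results

Let $\bar\gamma(p,X)$ and $\bar m(X)$ be the linear projections of $Y(p)$ and $D$ on $X$. With $p=p(q)$ and $\beta_q=\Sigma^{-1}\mathbb EVY(p)$, define the mean-zero influence function

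$$
h(W,q)=p'V\{Y(p)-\bar\gamma(p,X)-(D-\bar m(X))'\beta_q\}.
$$

**Theorem 1 (Upper Bound).** *Let $L$ be large enough in terms of $M$ and $d$. Uniformly over $\mathbf P_k$, $\sup_q|\mathbb E_Nh(W,q)|=O_P(N^{-1/2})$ and*

$$
\sup_{q\in\mathcal S^{d-1}}|\widehat\sigma(q)-\sigma(q)-\mathbb E_Nh(W,q)|=O_P(\rho_N)+o_P(N^{-1/2}).
$$

*The same holds for $\widehat\sigma_0$ with $k/(N\log N)$ in place of $\rho_N$.*

**Theorem 2 (Lower Bound).** *For some $c>0$ and all large $N$,*

$$
\inf_{\widetilde\sigma}\sup_{P\in\mathbf P_k}P\big(|\widetilde\sigma-\sigma(e_1)|\ge c(N^{-1/2}+\rho_N)\big)\ge1/4,
$$

*where the infimum is over all estimators. This holds already when $Z=D$, the width is constant, and $V$ is symmetric and independent of $X$.*

Thus, unrestricted dependence of the residual and the width on the controls costs only a constant factor.

**Corollary 1 (Number of Controls).** *Let $k_N^*=(N\log N)^{3/5}(\log\log N)^{-2/5}$. The set $\mathcal B$ is root-$N$ estimable uniformly over $\mathbf P_k$ if and only if $k=O(k_N^*)$. If $k=o(k_N^*)$ and $\mathbb Eh^2(W,q)$ is bounded away from zero, then*

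$$
\sqrt N(\widehat\sigma(q)-\sigma(q))/(\mathbb Eh^2(W,q))^{1/2}\to_dN(0,1).
$$

**Remark 1.** The orthogonal estimator does not attain (1.1). Take $d=1$, $Z=D$, $[Y_L,Y_U]=[0,1]$, and $V\sim N(0,1)$ independent of $X$. Give it the true outcome regression $1/2$. If the first-stage error has mean square $t$, its population value is

$$
\frac{\mathbb E|\widehat V|}{2\,\mathbb E\widehat V^2}=\varphi(0)\{1-t/2+O(t^2)\}.
$$

The target is $\sigma(1)=\varphi(0)$, and least squares has $t\asymp k/N$.

**Theorem 3 (Polynomial-Time Lower Bound).** *Suppose Assumption 3.3 holds. Let $k=\lfloor N^a\rfloor$ with $1/2<a<1$, and let $\epsilon>0$. No polynomial-time estimator satisfies $\widetilde\sigma-\sigma(e_1)=O_P(N^{-\epsilon}k/N)$ uniformly over $\mathbf P_k$.*

For $1/2<a\le3/5$, root-$N$ estimators therefore exist, but under Assumption 3.3 none runs in polynomial time.

## 4. Group Fixed Effects

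Theorem 1 needs some restriction on the design.

**Theorem 4 (Lower Bound with Fixed Effects).** *Let $X$ consist of the indicators of $k$ equally likely groups, where $\sqrt N\le k\le N/\log N$. For large $N$ and every estimator $\widetilde\sigma$, some law obeying Assumption 3.1 has*

$$
P\Big(|\widetilde\sigma-\sigma(e_1)|\ge\frac{ck}{N\log N}\Big)\ge1/4 .
$$

*This holds already when $Z=D$, the width is constant, and $V$ is symmetric and independent of $X$.*

In this range, root-$N$ estimation requires $k=O(\sqrt N\log N)$. Two designs with the same first-stage rate $\sqrt{k/N}$ can thus have different critical exponents.

## 5. Proofs

### 5.1 Upper Bound

The symbol $\mathbb E$ integrates over a new observation, with all estimates held fixed. Take $N$ large enough that $\Lambda\tau\ge1$ and $\lambda\ge1$. Define

$$
B=N^{1/40},\qquad \varepsilon=\tau^{1/2}N^{-1/4}\log N,\qquad \rho=\min\{\Lambda^{-2},\ \tau\Lambda^{-3/2}\lambda^{1/2}\}.
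$$

Then $\rho\lesssim\rho_N+o(N^{-1/2})$, and the second entry of the minimum is the smaller one exactly when $\tau^2\Lambda\lambda\le1$. Since $\tau^{5/2}\lesssim\rho\log N$,

$$
B\tau\varepsilon=N^{-1/40}\log N\cdot(\tau^{5/2})^{3/5}(N^{-1/2})^{2/5}=o(\rho+N^{-1/2}). \tag{5.1}
$$

**Proof of Theorem 1.** Fix one cyclic shift of the folds.

**Step 1. First stage.** In the coordinates of Definition 2.1, let $G=\mathbb EXX'$, $\widehat G_j=\mathbb E_jXX'$ and $\xi=G^{-1/2}X$. By Lemma A.3(1), with probability $1-o(1)$,

$$
\|G-I\|+\max_{j\le2}\|\widehat G_j-I\|\le C\tau\le1/2 .
$$

Condition on the controls of folds 0–2 and work on this event. In Steps 1–3, $u\in\mathcal U$ is fixed and each bound fails with probability $O(N^{-d-1})$. The bounds therefore hold simultaneously on $\mathcal U$ with probability $1-o(1)$.

Let $\delta_j=(A_0-\widehat A_j)u=-\widehat G_j^{-1}\mathbb E_j[Xu'V]$. Then $u'\widehat V_j=u'V+X'\delta_j$ and $a_j=\delta_0-\delta_j$. The $\delta_j$ are independent. By Assumption 3.1(2), the moment generating function of $\delta_j$ at $a$ is at most $e^{C\|a\|^2/N}$.

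Let $\Pi$ be an orthogonal projection independent of $\delta_j$. A union bound over a $1/2$-net of the unit sphere in its range gives $\|\Pi\delta_j\|^2\lesssim(\operatorname{rank}\Pi+\log N)/N$. In particular, for $L$ large, and for $\Pi$ and $a$ independent of $\delta_j$,

$$
\|\delta_j\|\le L\tau/2,\qquad \|\Pi\delta_j\|\lesssim\varepsilon\ \text{ if }\operatorname{rank}\Pi\le J+1,\qquad |a'\delta_j|\lesssim\varepsilon^2\ \text{ if }\|a\|\lesssim\tau. \tag{5.2}
$$

The same bounds hold for $\delta:=G^{1/2}\delta_1$, which satisfies $\xi'\delta=X'\delta_1$.

By Bernstein's inequality on fold 3, the untruncated $\widehat t$ equals $(\delta_1-\delta_0)'G(\delta_1-\delta_2)+O(\varepsilon^2)$. By (5.2), this is $\|\delta\|^2+O(\varepsilon^2)$. Truncation only reduces the error, so

$$
\big|\widehat t^{\,1/2}-\|\delta\|\big|\lesssim\varepsilon . \tag{5.3}
$$

**Step 2. The smooth part.** Put $t=\widehat t$ and $f(v,s)=\ell_t(v+s)-v_+-s1\{v>0\}$. Then

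$$
|f(v,s)|\le|s|1\{|v|\le|s|\}+|\kappa_t(v+s)|,\qquad \partial_sf=1\{v+s>0\}-1\{v>0\}-\kappa_t'(v+s).
$$

Lemma A.1 gives

$$
\int f(v,s)^2(1+|v|/\tau)^2dv\lesssim(1+|s|/\tau)^2(|s|^3+B^2\tau^3),\qquad \int|\partial_sf(v,s)|\,dv\lesssim|s|+B\tau. \tag{5.4}
$$

Take $S$ and $g_S$ from Lemma A.2. They do not depend on fold 1. By that lemma and the first bound in (5.4),

$$
\mathbb E\Delta f(u'V,\xi'\delta)=\int\mathbb E\big[g_S(\xi,v)f(v,\xi'\Pi_S\delta+\|\Pi_S^\perp\delta\|\zeta)\big]dv+O(B\tau^2J^{-1/2}),
$$

and $\tau J^{-1/2}\le\varepsilon$.

By (5.2) and (5.3), the second argument of $f$ is within $O(\varepsilon)$ of $\sqrt t\,\zeta$ in $L^2$, and both have $L^2$ norm $O(\tau)$. By the second bound in (5.4) and Cauchy–Schwarz, replacing it by $\sqrt t\,\zeta$ changes the integral by $O(B\tau\varepsilon)$.

Lemma A.1 gives $\mathbb Ef(v,\sqrt t\,\zeta)=-\kappa_0(v)$. Since $\zeta$ is independent of $\xi$ and $\mathbb Eg_S(\xi,v)=\mathbb Eg(\xi,v)$, the resulting integral equals $-\mathbb E\Delta\kappa_0(u'V)$. With $c_u=\mathbb EXY(u)$, it follows that

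$$
\mathbb E\big[u'\widehat V_1Y_L+\Delta\ell_{\widehat t}(u'\widehat V_1)\big]=\psi(u)+\delta_1'c_u-\mathbb E\Delta\kappa_0(u'V)+O(B\tau\varepsilon). \tag{5.5}
$$

**Step 3. The bump.** Let $F_a=\Delta\kappa_0(u'\widehat V_0-X'a)$ and $H(a)=\mathbb EF_a$, so that $H(\delta_0)=\mathbb E\Delta\kappa_0(u'V)$. Lemma A.1 gives $|H(\delta_0)|\lesssim\Lambda^{-2}$. This suffices for $\widehat\sigma_0$, and for $\widehat\sigma$ when $\tau^2\Lambda\lambda>1$. Suppose now that $\tau^2\Lambda\lambda\le1$. I show that

$$
|\widehat H(\widehat a)-H(\delta_0)|\lesssim\rho+\tau\varepsilon . \tag{5.6}
$$

*(a) Learning $H$.* For $j\ge1$,

$$
\int|\kappa_0(v+s)-\kappa_0(v)|^jdv\le|s|^j\int|\kappa_0'|^j\le C^j|s|^j/\Lambda. \tag{5.7}
$$

Since the conditional density is bounded, for integers $j\ge2$,

$$
\mathbb E|F_a-F_b|^j\le j!\,(C\|a-b\|)^j/\Lambda,\qquad \mathbb E|F_a|^j\le(C/\Lambda)^j/\Lambda .
$$

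By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$
|(\mathbb E_4-\mathbb E)(F_a-F_b)|\lesssim\|a-b\|\big(\sqrt{x/(\Lambda N)}+x/N\big).
$$

The same holds for $F_a$ with $1/\Lambda$ in place of $\|a-b\|$.

For $i\ge0$, the ball $\mathcal A$ has a net of mesh $2^{-i}/\Lambda$ whose log-cardinality is at most $k\log(1+2^{i+1}L\tau\Lambda)\lesssim N\tau^2(i+\lambda)$. Chain along these nets, taking $x=CN\tau^2(i+\lambda)$ at level $i$. Outside an event of probability $O(e^{-\sqrt N})$,

$$
\sup_{\mathcal A}|\widehat H-H|\lesssim\sum_{i\ge0}\frac{2^{-i}}{\Lambda}\Big(\tau\sqrt{\frac{i+\lambda}{\Lambda}}+\tau^2(i+\lambda)\Big)\lesssim\rho. \tag{5.8}
$$

*(b) A good subspace exists.* By (5.7) with $j=1$, the function $H$ is $C/\Lambda$-Lipschitz. For the same reason, $\|G^{1/2}-I\|\lesssim\tau$ implies that on $\mathcal A$

$$
H(a)=\mathbb E\Delta\kappa_0(u'V+\xi'(\delta_0-a))+O(\tau^2/\Lambda),
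$$

where $\tau^2/\Lambda\le\rho$. Apply Lemma A.2 with $f(v,s)=\kappa_0(v+s)$. The expectation above is within $O(\tau\varepsilon)$ of a function of $T_S(\delta_0-a)$.

Let $S^*=S+\mathbb R\delta_0$, which has dimension at most $J+1$. The value $T_{S^*}(a)$ determines $\Pi_Sa$, $a'\delta_0$ and $\|a\|$, and hence $T_S(\delta_0-a)$. Therefore $\operatorname{osc}(H,S^*)\lesssim\rho+\tau\varepsilon$. By the definition of $\widehat S$,

$$
\operatorname{osc}(H,\widehat S)\le\operatorname{osc}(H,S^*)+4\sup_{\mathcal A}|\widehat H-H|\lesssim\rho+\tau\varepsilon . \tag{5.9}
$$

*(c) Evaluation.* The projection $\Pi=\Pi_{\widehat S}$ depends only on folds 0 and 4. Note that

$$
\Pi a_1-\Pi\delta_0=-\Pi\delta_1,\qquad a_1'\Pi^\perp a_2-\|\Pi^\perp\delta_0\|^2=-\delta_0'\Pi^\perp\delta_1-a_1'\Pi^\perp\delta_2 .
$$

By (5.2), $\|\widehat T-T_{\widehat S}(\delta_0)\|\lesssim\varepsilon$. Since $\delta_0\in\mathcal A$, also $\|T_{\widehat S}(\widehat a)-T_{\widehat S}(\delta_0)\|\lesssim\varepsilon$.

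Choose $a^*$ with $T_{\widehat S}(a^*)=T_{\widehat S}(\delta_0)$ and with $\Pi^\perp a^*$ pointing along $\Pi^\perp\widehat a$, or in any direction if the latter vanishes. Then $a^*\in\mathcal A$ and $\|a^*-\widehat a\|\lesssim\varepsilon$. Pass from $\widehat H(\widehat a)$ to $H(\widehat a)$ by (5.8), then to $H(a^*)$ by the Lipschitz bound, and then to $H(\delta_0)$ by (5.9). This proves (5.6).

**Step 4. Linear terms.** By Hoeffding's inequality and Lemma A.1, $(\mathbb E_4-\mathbb E)\Delta\kappa_{\widehat t}(u'\widehat V_1)=O_P(B\tau\varepsilon)$ uniformly on $\mathcal U$. The functions

$$
u'\widehat V_1Y_L+\Delta(u'\widehat V_1)_+-u'VY(u)
$$

are Lipschitz in $u$, with a constant bounded in $L^2$. Their envelope $\|\widehat V_1-V\|(|Y_L|+M)$ has $L^2$ norm $O(\tau)$. By Lemma A.3(2), their centered averages on fold 4 are uniformly $O_P(\tau\varepsilon)$. Together with (5.5) and (5.6), uniformly on $\mathcal U$,

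$$
\widehat\psi(u)-\psi(u)=(\mathbb E_4-\mathbb E)u'VY(u)+\delta_1'c_u+O_P(\rho+B\tau\varepsilon).
$$

For unit vectors with $\|u-\tilde u\|=s$, the signs of $u'V$ and $\tilde u'V$ differ with probability at most

$$
P(|u'V|\le s^{1/2})+P(\|V\|>s^{-1/2})\lesssim s^{1/2}.
$$

Hence $u\mapsto Y(u)$ is Hölder of order $1/4$ in $L^2$. The maps $c_u$ and $\nabla\psi(u)=\mathbb EVY(u)$ are then bounded and Hölder of the same order.

Let $Q$ be any matrix determined by the controls. The process $\sqrt N\,\mathbb E_1[u'VX']Qc_u$ is conditionally sub-Gaussian, with increments controlled by $C\|Q\|\|u-\tilde u\|^{1/4}$. Dudley's inequality with $Q=\widehat G_1^{-1}-G^{-1}$ gives, uniformly in $u$,

$$
\delta_1'c_u=-\mathbb E_1[u'V\bar\gamma(u,X)]+O_P(\tau N^{-1/2}).
$$

Define $\mathbb L_N(p)=(\mathbb E_N-\mathbb E)[p'V\{Y(p)-\bar\gamma(p,X)\}]$. Dudley's inequality with $Q=G^{-1}$ and Lemma A.3(2) show that $\sqrt N\,\mathbb L_N$ is bounded in probability and asymptotically equicontinuous on the sphere. Averaging over the shifts, and using that $\psi$ is Lipschitz, gives

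$$
\sup_{u\in\mathcal S^{d-1}}|\widehat\psi(u)-\psi(u)-\mathbb L_N(u)|=O_P(\rho+B\tau\varepsilon)+o_P(N^{-1/2}). \tag{5.10}
$$

**Step 5. Conclusion.** For each shift,

$$
\mathbb E_4\widehat V_1D'=\mathbb E_4VD'-\mathbb E_1[VX']\widehat G_1^{-1}\mathbb E[XD']+O_P(\tau N^{-1/2}).
$$

Replacing $\widehat G_1^{-1}$ by $G^{-1}$ as in Step 4 and averaging over the shifts gives

$$
\widehat\Sigma=\mathbb E_NV(D-\bar m(X))'+O_P(\tau N^{-1/2}).
$$

Let $p=p(q)$ and $\widehat p=(\widehat\Sigma^{-1})'q$. Then $c\le\|p\|\le M$, and $\widehat p-p=-(\Sigma^{-1})'(\widehat\Sigma-\Sigma)'p+O_P(N^{-1})$. Since $\nabla\psi$ is Hölder,

$$
\psi(\widehat p)-\psi(p)=-p'(\widehat\Sigma-\Sigma)\beta_q+o_P(N^{-1/2}).
$$

By equicontinuity and homogeneity, $\mathbb L_N(\widehat p)=\mathbb L_N(p)+o_P(N^{-1/2})$. Combining these with (5.10) and (5.1) proves the theorem for $\widehat\sigma$. For $\widehat\sigma_0$, replace $\rho$ by $\Lambda^{-2}$. ∎

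**Proof of Corollary 1.** The relation $\rho_N=O(N^{-1/2})$ is equivalent to $k=O(k_N^*)$, and likewise with $o$ in place of $O$. Hölder's inequality gives $\mathbb E|h(W,q)|^3\le C$, so Lyapunov's theorem applies. ∎

### 5.2 Lower Bounds

In all three proofs, $Z=D$ and $Y_L=0$. Treatments $2,\dots,d$ are standard normal and independent of everything else. I write $D$ and $V$ for the first coordinates, so that $\sigma(e_1)=\mathbb E\Delta V_+/\mathbb EV^2$.

As $\omega\to\infty$, integration by parts gives

$$
\mathbb E\zeta_+\cos(\omega\zeta)=-\varphi(0)\omega^{-2}+O(\omega^{-4}), \tag{5.11}
$$

while $\mathbb E\cos(\omega\zeta)$ and $\mathbb E\zeta^2\cos(\omega\zeta)$ are $O(\omega^2e^{-\omega^2/2})$.

For Theorems 2 and 3, let $r=k-1$, $X=(1,x')'$ with $x\sim N(0,I_r)$, and $D=\alpha'x+V$ with $V$ independent of $x$. The laws used below belong to $\mathbf P_k$ when $\|\alpha\|\le1$. This event has probability $1-o(1)$ under the prior $\alpha\sim N(0,I_r/N)$. Let $\mathbf X$, $\mathbf D$ and $\mathbf V$ stack the $N$ observations of $x'$, $D$ and $V$.

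**Proof of Theorem 2.** Take $\Delta=1$. First let $\alpha=0$, and compare $V\sim N(0,1)$ with $V\sim N(0,1+N^{-1/2})$. The targets differ by order $N^{-1/2}$, and the Kullback–Leibler divergence between the samples is at most $1/4$. Pinsker's inequality gives the bound $cN^{-1/2}$. It remains to prove the bound $c\rho_N$ for $k\ge\sqrt N$.

**Step 1. Two residual laws.** Set

$$
\bar y=8\log N,\qquad \omega^2=\frac{8eN\bar y}{r},\qquad \theta^2=\min\Big\{\frac1{16},\ \frac{r\omega\log\bar y}{8\sqrt{2\pi}N}\Big\}.
$$

Let $b_*(v)=\theta\int_1^2\cos(s\omega v)\,ds$ and $b=b_*-\mathbb Eb_*(\zeta)$. Then $b$ is even and $|b|\le1/2$. Compare the densities $\varphi$ (null) and $\varphi(1+b)$ (alternative) for $V$. By (5.11), their targets differ by order $\theta\omega^{-2}\asymp\rho_N$.

Let $\mathcal L$ be the likelihood ratio of the two samples after integrating $\alpha$ against its prior. It suffices to show that $\mathbb E\mathcal L^2\to1$ under the null, since the total variation distance between the mixtures then vanishes.

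Let $\zeta,\tilde\zeta$ be standard normal with correlation $\varrho\in[0,1]$. The Gaussian characteristic function gives

$$
R(\varrho):=\mathbb Eb(\zeta)b(\tilde\zeta)\le\theta^2\int_1^2\!\!\int_1^2e^{-\omega^2(s-\tilde s)^2/2-(1-\varrho)\omega^2}ds\,d\tilde s\le\frac{r\log\bar y}{8N}e^{-(1-\varrho)\omega^2}. \tag{5.12}
$$

**Step 2. Second moment.** Let $F(\mathbf V)=\prod_i(1+b(V_i))$. Under the null, $\mathcal L=\mathbb E[F(\mathbf V)\mid\mathbf X,\mathbf D]$. Thus $\mathbb E\mathcal L^2=\mathbb EF(\mathbf V)F(\widetilde{\mathbf V})$, where $\widetilde{\mathbf V}$ is an independent copy of $\mathbf V$ given the data. Given $\mathbf X$, the two vectors are jointly Gaussian, each is standard, and their cross-covariance is $\Gamma=(I+\mathbf X\mathbf X'/N)^{-1}$.

Let the symmetric tensor $F_j$ collect the normalized Hermite coefficients of $F$ of degree $j$. Mehler's formula gives

$$
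\mathbb E\mathcal L^2=\sum_{j\ge0}\langle F_j,\mathbb E[\Gamma^{\otimes j}]F_j\rangle .
$$

Identify symmetric tensors with homogeneous polynomials of degree $j$. The self-adjoint operator $\mathbb E[\Gamma^{\otimes j}]$ maps $f$ to $\mathbb Ef(\Gamma\,\cdot)$. Let $f$ be an eigenfunction, and let $z$ maximize $|f|$ on the unit sphere. Then $|\mathbb Ef(\Gamma z)|\le|f(z)|\,\mathbb E\|\Gamma z\|^j$.

By rotation invariance of $\mathbf X$, every eigenvalue is therefore at most $\mathbb E\varrho^j$, where now $\varrho:=\|\Gamma e_1\|$. Applying Mehler's formula again,

$$
\mathbb E\mathcal L^2\le\mathbb E\sum_j\varrho^j\|F_j\|^2=\mathbb E(1+R(\varrho))^N. \tag{5.13}
$$

**Step 3. The law of $\varrho$.** Let $\Psi=NI+\sum_{i\ge2}x_ix_i'$ and $Q=x_1'\Psi^{-1}x_1$. Then $\varrho^2\le\Gamma_{11}=1/(1+Q)$. Hence $1-\varrho\le s\le1/4$ implies $Q\le4s$.

The density of $x_1$ is at most $(2\pi)^{-r/2}$, and the unit ball has volume at most $(2\pi e/r)^{r/2}$. By Hadamard's inequality, $\mathbb E\det\Psi\le(2N)^r$. It follows that

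$$
P(1-\varrho\le s)\le(4es/r)^{r/2}\,\mathbb E(\det\Psi)^{1/2}\le(8eNs/r)^{r/2}.
$$

The final bound is trivial for $s>1/4$. So $y=(1-\varrho)\omega^2$ satisfies $P(y\le s)\le(s/\bar y)^{r/2}$ for all $s>0$.

Insert (5.12) into (5.13), and split according to $y>\bar y/4$, $\sqrt{\bar y}<y\le\bar y/4$ and $y\le\sqrt{\bar y}$. This gives

$$
\mathbb E\mathcal L^2\le\exp\Big(\frac{r\log\bar y}{8N^2}\Big)+2^{-r}\exp\Big(\frac{r\log\bar y}{8}e^{-\sqrt{\bar y}}\Big)+\bar y^{\,r/8-r/4}\to1 .\qquad∎
$$

**Proof of Theorem 3.** Suppose such an estimator exists, and assume $\epsilon<1$ without loss of generality. Take $N=\lceil n^{2/\epsilon}\rceil$ pairs from the problem in Assumption 3.3. For large $n$, $r>n$.

**Step 1. A Gaussian secret.** Draw $R$ distributed as the norm of an $N(0,49nI_r/r)$ vector. Then $R\ge6\sqrt n$ with probability $1-o(1)$. Append $r-n$ new standard normal coordinates to each $x_i$. Add $(R^2-36n)^{1/2}$ times the first new coordinate to $\vartheta_i$. Then apply one uniformly random rotation to all the $x_i$.

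The null is preserved. Under the alternative, up to an event of vanishing probability, $\vartheta_i=w'x_i+\zeta_i \bmod 2\pi$ with $w\sim N(0,49nI_r/r)$ independent of $\mathbf X$. Set $\omega^2=490nN/r$, so that $w/\omega\sim N(0,I_r/(10N))$.

**Step 2. Synthetic data.** Draw $\alpha^\circ\sim N(0,I_r/N)$ and $\mathbf D\sim N(\mathbf X\alpha^\circ,I_N)$. The posterior of $\alpha^\circ$ is $N(\Omega\mathbf X'\mathbf D,\Omega)$, where $\Omega=(NI+\mathbf X'\mathbf X)^{-1}$. With probability $1-o(1)$, $\|\mathbf X\|^2\le9N$ and so $\Omega\succeq I/(10N)$. Draw

$$
\nu\sim N\big(\Omega\mathbf X'\mathbf D,\ \Omega-I/(10N)\big),
$$

and set $Y_{U,i}=1+\cos\{\omega(D_i-\nu'x_i)-\vartheta_i\}$.

**Step 3. The test.** Under the null, the widths are i.i.d., have mean one, and are independent of $(\alpha^\circ,\mathbf X,\mathbf D)$. Given $\alpha^\circ$, the data are an i.i.d. sample with $\sigma(e_1)=\varphi(0)$.

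Under the alternative, $\alpha:=\nu+w/\omega$ is a draw from the posterior. Thus $(\alpha,\mathbf X,\mathbf D)$ has the law of $(\alpha^\circ,\mathbf X,\mathbf D)$, up to $o(1)$ in total variation. Up to this error, the $V_i=D_i-\alpha'x_i$ are i.i.d. standard normal and independent of $(\alpha,\mathbf X)$ and the $\zeta_i$. Moreover, $Y_{U,i}=1+\cos(\omega V_i-\zeta_i)$. Given $\alpha$, the data are again an i.i.d. sample, and (5.11) gives

$$
\sigma(e_1)=\varphi(0)-e^{-1/2}\varphi(0)\,\omega^{-2}(1+o(1)).
$$

The gap between the two targets has order $k/(nN)\asymp N^{-\epsilon/2}k/N$. Comparing $\widetilde\sigma$ with their midpoint is a polynomial-time test with vanishing errors. This contradicts Assumption 3.3. ∎

**Proof of Theorem 4.** Take $\Delta=1$ and $\omega^2=24(N/k)\log N$. In group $g$, let $D=\alpha_g+V$. Under hypothesis $j\in\{0,1\}$, the residual has density

$$
\varphi(v)\{1+\tfrac12(-1)^j\cos\omega v\}/z_j,\qquad z_j=1+\tfrac12(-1)^je^{-\omega^2/2}.
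$$

The $\alpha_g$ are i.i.d. on the lattice $\mathbb A_j=(2\pi\mathbb Z+j\pi)/\omega$, with probabilities proportional to $\varphi(\alpha)$. Assumption 3.1 holds with prior probability $1-o(1)$. By (5.11), the two targets differ by order $\omega^{-2}$.

For $\alpha\in\mathbb A_j$, one has $(-1)^j\cos\omega(D-\alpha)=\cos\omega D$. A group of size $n$ therefore has mixture density

$$
z_j^{-n}\prod_{i\le n}\big(1+\tfrac12\cos\omega D_i\big)\cdot\frac{\sum_{\alpha\in\mathbb A_j}\varphi(\alpha)\prod_{i\le n}\varphi(D_i-\alpha)}{\sum_{\alpha\in\mathbb A_j}\varphi(\alpha)} .
$$

As a function of $\alpha$, the summand in the numerator is proportional to a normal density with variance $1/(n+1)$. By Poisson summation, the sum equals $\omega/2\pi$ times the corresponding integral, with relative error at most $2\sum_{l\ge1}e^{-l^2\omega^2/(2n+2)}$. The denominator is the case $n=0$. The integrals do not depend on $j$.

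By Chernoff's bound, all groups have $n\le5N/k$ with probability $1-o(1)$. Each relative error is then $O(N^{-2})$, and $z_j^N\to1$. The likelihood ratio of the two mixtures therefore tends to one uniformly on this event, and their total variation distance vanishes. ∎

## Appendix A: Technical Lemmas

**Lemma A.1 (Deconvolution Kernel).** *For $0\le t\le L^2\tau^2$, $\ \mathbb E\ell_t(v+\sqrt t\,\zeta)=\ell_0(v)$, and for $v\ne0$,*

$$
\Lambda|\kappa_t(v)|+|\kappa_t'(v)|\le Ce^{t\Lambda^2}(1+\Lambda|v|)^{-2},\qquad e^{t\Lambda^2}\le N^{1/40}.
$$

*Proof.* Convolving $K_t$ with $N(0,t)$ cancels the factor $e^{t\omega^2/2}$ in its Fourier transform. This proves the first claim.

The function $\chi(s)e^{t\Lambda^2s^2/2}$ and its first four derivatives are bounded by $Ce^{t\Lambda^2}$. Integration by parts gives $|K_t(v)|\le Ce^{t\Lambda^2}\Lambda(1+\Lambda|v|)^{-4}$. Since $K_t$ is even with integral one,

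$$
\kappa_t(v)=-\int_{|v|}^\infty(s-|v|)K_t(s)\,ds .
$$

The bounds follow by integration. ∎

For the next lemma, let $\xi=(\mathbb EXX')^{-1/2}X$ and fix $u\in\mathcal S^{d-1}$. Let $g(\xi,v)\in[0,M^2]$ be the product of $\mathbb E[\Delta\mid\xi,u'V=v]$ and the conditional density of $u'V$ at $v$. For a subspace $S$, let $g_S(\xi,v)=\mathbb E[g(\xi,v)\mid\Pi_S\xi]$.

**Lemma A.2 (Few Relevant Directions).** *There is a subspace $S$ of dimension at most $J$ with the following property. For all $a\in\mathbb R^k$ and all measurable $f$ for which the right side is finite,*

$$
\Big|\mathbb E\Delta f(u'V,\xi'a)-\int\mathbb E\big[g_S(\xi,v)f(v,\xi'\Pi_Sa+\|\Pi_S^\perp a\|\zeta)\big]dv\Big|^2\le\frac{2M^4\tau}{J}\int\mathbb Ef(v,\xi'a)^2\Big(1+\frac{|v|}\tau\Big)^2dv,
$$

*where $\zeta$ is independent of $\xi$.*

*Proof.* By Assumption 3.2, there is a unit vector $\iota$ such that $\iota'\xi=1$ and the component of $\xi$ orthogonal to $\iota$ is standard normal. Let $w(v)=(1+|v|/\tau)^{-2}$, and work in $L^2(P_\xi\otimes w\,dv)$. There, $\|g\|^2\le2M^4\tau$, and $g_S$ is the orthogonal projection of $g$ onto functions of $(\Pi_S\xi,v)$.

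Start from $S=\mathbb R\iota$. While some $a$ has $\|g_{S+\mathbb Ra}-g_S\|^2>\|g\|^2/J$, replace $S$ by $S+\mathbb Ra$. Each step raises $\|g_S\|^2$ by more than $\|g\|^2/J$, so there are fewer than $J$ steps.

For the final $S$ and any $a$, the function $\tilde f=f(v,\xi'a)/w(v)$ depends only on $(\Pi_{S+\mathbb Ra}\xi,v)$. Hence

$$
\langle g-g_S,\tilde f\rangle^2=\langle g_{S+\mathbb Ra}-g_S,\tilde f\rangle^2\le\|g\|^2\|\tilde f\|^2/J .
$$

The first term in the statement is $\langle g,\tilde f\rangle$. The second is $\langle g_S,\tilde f\rangle$, because $\iota\in S$ implies that $\xi'\Pi_S^\perp a$ is $N(0,\|\Pi_S^\perp a\|^2)$ and independent of $\Pi_S\xi$. ∎

**Lemma A.3 (Standard Bounds).**

1. *Let $\xi_1,\dots,\xi_n\in\mathbb R^k$ be i.i.d. with $\mathbb E\xi\xi'=I$ and bounded sub-Gaussian norm. For $k\le s\le n$, $\ \|n^{-1}\sum_i\xi_i\xi_i'-I\|\le C\sqrt{s/n}$ with probability at least $1-2e^{-cs}$.*
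2. *Let $f_u$ be indexed by a bounded subset of a Euclidean space of fixed dimension. Suppose it is Lipschitz in $u$ with a constant bounded in $L^2$, and has an envelope of $L^2$ norm at most $s$. Then*
$$
\mathbb E\sup_u|(\mathbb E_N-\mathbb E)f_u|\lesssim s\sqrt{\log(e+1/s)/N}.
$$

Part 1 follows from Theorem 5.39 of Vershynin (2012). Part 2 follows from Example 19.7 and Corollary 19.35 of van der Vaart (1998).
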